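# The Topology of Data and Multiscale Covariance Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the multiscale covariance tensor field of a submanifold reveal its dimension and carry information about its curvature. We ask how much topology they reveal when they are known exactly, at every point of the submanifold, at every scale, and for every radial kernel. We prove that any two closed $n$-manifolds with the same Euler characteristic have smooth embeddings for which these data coincide. The ambient dimension depends only on $n$, and the embeddings also have identical local distance distributions. Thus, in odd dimensions, covariance spectra determine no topological invariant other than the dimension. For surfaces they determine the Euler characteristic and nothing more. The proof combines a bordism argument, which matches the local pieces of the two manifolds, with a local deformation that hides how the pieces are assembled.

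## 1. Introduction

A common way to describe the shape of data is to perform principal component analysis near each data point, over a range of scales, and to record the eigenvalues [2, 3]. Díaz Martínez, Mémoli and Mio [1] gave this practice a general foundation through multiscale covariance tensor fields (CTFs), and obtained two kinds of recovery results. The Gaussian CTF, known as a function on all of $\mathbb R^d$, determines the underlying measure. For plane curves and surfaces in $\mathbb R^3$, the small-scale eigenvalues at a data point already give the curvatures there, up to sign.

One may hope to improve both results at once, and to recover global shape from the eigenvalues at the data points by using *all* scales. These data are not merely local, since the tensors at large scales depend on the entire measure. We show that this improvement fails even for coarse topological features. For example, every closed 3-manifold has an embedding with exactly the spectra of an embedded 3-sphere.

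Álvarez-Vizoso, Kirby and Peterson [4] extended the small-scale expansions to all dimensions and codimensions. The closest work on global inverse problems concerns distances. Mémoli and Needham [5] constructed non-congruent plane curves with the same global distance distribution, and proved rigidity theorems for local distance distributions, which have also been used to align data [6]. Pozdnyakov and Ceriotti [7] found point clouds that distance-based message passing cannot separate. For abstract complexes, Eitan et al. [8] used common coverings to hide orientability and homology from message passing. Yu [9] showed that the Euler characteristic is, up to a factor, the only PL invariant with a local formula in the face numbers of vertex links. These non-uniqueness results do not treat covariance tensors. We know of no earlier pair of non-homeomorphic closed submanifolds with the same covariance spectra.

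Several ideas in the proof are borrowed. Counting neighborhood types goes back to Hanf [10]. The passage from a four-term gluing relation to bordism is the argument of cut-and-paste theory [11]; see also [12]. Representing bordism classes by bundles follows Conner and Floyd [13] and Stong [14]. The oscillations in Section 5 are of the kind used by Nash [15].

**Contributions and Organization of the paper.** Section 2 states the main theorem, which applies to every pair of closed manifolds with the same dimension and Euler characteristic. It also gives an explicit torus and Klein bottle in $\mathbb R^{18}$ with the same spectra. Section 3 shows that the spectra of a surface do determine its Euler characteristic. In Section 4, we embed the two manifolds so that every neighborhood type occurs equally often in both. In Section 5, we deform these embeddings so that their covariance tensors agree at all scales. Section 6 discusses the scope of the result.

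## 2. Covariance Spectra

### 2.1. Preliminaries

Manifolds are smooth and need not be connected or orientable. Let $X,Y\subset\mathbb R^d$ be closed submanifolds, and let $\alpha,\beta$ be their Riemannian volumes, normalized to mass one. The multiscale CTF of $\alpha$ is
$$\Sigma_\alpha(x,\sigma)=\int (y-x)\otimes(y-x)\,K(x,y,\sigma)\,\alpha(dy).$$
We allow any kernel $K(x,y,\sigma)=k_\sigma(\|y-x\|)$ with $k_\sigma$ bounded and Borel. This includes the Gaussian kernel and the truncation kernel, which is the normalized indicator function of the ball of radius $\sigma$.

**Definition 1.** $X$ and $Y$ are *isospectral* for $K$ if there is a Borel bijection $\varphi\colon X\to Y$ with $\varphi_*\alpha=\beta$ such that $\Sigma_\alpha(x,\sigma)$ and $\Sigma_\beta(\varphi(x),\sigma)$ have the same eigenvalues, with multiplicity, for all $x\in X$ and $\sigma>0$.

### 2.2. Covariance Twins

Our examples satisfy a stronger condition.

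**Definition 2.** $X$ and $Y$ are *covariance twins* if there are a Borel bijection $\varphi\colon X\to Y$ with $\varphi_*\alpha=\beta$ and, for each $x\in X$, an isometry $U_x$ of $\mathbb R^d$ taking $x$ to $\varphi(x)$ such that:

(a) $U_x(X)$ and $Y$ coincide near $\varphi(x)$;

(b) for every polynomial $q$ of degree at most two and every bounded Borel function $k$,
$$\int q(U_xy)\,k(\|y-x\|)\,\alpha(dy)=\int q(y)\,k(\|y-\varphi(x)\|)\,\beta(dy).$$

By (b), a single orthogonal matrix conjugates $\Sigma_\alpha(x,\sigma)$ to $\Sigma_\beta(\varphi(x),\sigma)$ for all scales and kernels. The same holds for covariance about the local mean. Taking $q=1$ shows that twins have the same local distance distributions for the Euclidean metric.

**Theorem 1 (Existence of Twins).** *For each $n\ge1$ there is an integer $d(n)$ with the following property. Two non-empty closed $n$-manifolds $M$ and $M'$ can be embedded in $\mathbb R^{d(n)}$ as covariance twins if and only if $\chi(M)=\chi(M')$.*

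Closed manifolds of odd dimension have $\chi=0$. Together with Proposition 1 below, this gives the following.

**Corollary 1.**

*(i) Any diffeomorphism invariant of closed $n$-dimensional submanifolds of $\mathbb R^{d(n)}$ that is determined by their covariance spectra is a function of the Euler characteristic.*

*(ii) If $n$ is odd, any two non-empty closed $n$-manifolds have embeddings in $\mathbb R^{d(n)}$ that are isospectral for every kernel.*

*(iii) Two non-empty closed surfaces have Euclidean embeddings that are isospectral for the truncation kernel if and only if they have the same Euler characteristic.*

In particular, the spectra do not determine the number of components, orientability, the Betti numbers or the fundamental group. Large scales will be controlled by the next observation.

**Lemma 1.** *Let $X,Y$ lie in the unit sphere and have equal volumes. Let $U\in O(d)$ take $x\in X$ to $x'\in Y$. Suppose that $UX$ and $Y$ coincide outside the hyperplane $(x')^\perp$ and have the same first and second moments. Then (a) and (b) hold with $U_x=U$ and $\varphi(x)=x'$.*

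*Proof.* Condition (a) is clear. For unit vectors $y\perp x'$, the function $k(\|y-x'\|)-k(\sqrt2)$ vanishes. Its product with $q$ therefore has the same integral over $UX$ and $Y$. By the assumption on moments, so does $k(\sqrt2)\,q$. Adding gives (b). ∎

**Example 1 (A torus and a Klein bottle).** Let $\rho(s)=\exp(-1/(9/4-s^2))$ for $|s|<3/2$, and $\rho(s)=0$ otherwise. Put $w_j=1+(j\bmod 3)$, and write $\operatorname{unit}(v)=v/\|v\|$. For $\epsilon=\pm1$, define $F_\epsilon\colon\mathbb R\times S^1\to\mathbb C^9$ by
$$F_\epsilon(s,\theta)=\operatorname{unit}\Big(\sum_{j\in\mathbb Z}\rho(s-j)\exp\big(i\,\epsilon^{\lfloor j/9\rfloor}w_j\theta\big)\,e_{j\bmod 9}\Big).$$
Then $F_\epsilon(s+9,\theta)=F_\epsilon(s,\epsilon\theta)$. At each point, two or three consecutive terms are non-zero. Since $(\log\rho)''<0$, their moduli determine $s$ smoothly, modulo 9. Consecutive weights are coprime, so the phases then determine $\theta$. Hence the images are an embedded torus and an embedded Klein bottle.

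The two induced metrics are equal and independent of $\theta$. Integration in $\theta$ shows that both surfaces have mean zero and the same second moment, which is scalar on each factor $\mathbb C$.

Match $F_1(s,\theta)$ with $F_{-1}(s,\theta)$ for $0\le s<9$, and let $j_0$ be an integer nearest to $s$. The band $|s'-j_0|<5/2$ involves only the seven indices with $|j-j_0|\le3$. Complex conjugation in some of these factors thus takes the band of the torus to that of the Klein bottle. On each surface, all points outside the band are orthogonal to the matched point. By Lemma 1, the surfaces are twins.

This example relies on a circle symmetry. The general case needs a different construction.

## 3. Geometry of Surfaces

The following is a form of the expansions in [1, Section 3] and [4]. We include the calculation for the tensor used here.

**Proposition 1.** *Closed surfaces in $\mathbb R^d$ that are isospectral for the truncation kernel have the same Euler characteristic.*

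*Proof.* Let $h$ be the second fundamental form of $X$ at $x$, and let $H=\operatorname{tr}h$. Write $X$ near $x$ as the graph of $\frac12h(u,u)+O(\|u\|^3)$. For $u=re$ with $e=(\cos\theta,\sin\theta)$, put $a=\|h(e,e)\|^2$ and $b=\|h(e,\cdot)\|^2$. Their averages in $\theta$ are $(2\|h\|^2+\|H\|^2)/8$ and $\|h\|^2/2$.

The area element is $(1+br^2/2+O(r^3))\,r\,dr\,d\theta$, and the ball $B(x,\sigma)$ corresponds to $r\le\sigma-a\sigma^3/8+O(\sigma^4)$. Consider
$$A(\sigma)=\int_{X\cap B(x,\sigma)}(y-x)\otimes(y-x)\,d\mathrm{vol}(y).$$
Up to $O(\sigma^7)$, its tangential and normal blocks have traces
$$\int_0^{2\pi}\Big(\frac{\sigma^4}{4}-\frac{a\sigma^6}{8}+\frac{b\sigma^6}{12}\Big)d\theta
\qquad\text{and}\qquad
\int_0^{2\pi}\frac{a\sigma^6}{24}\,d\theta .$$
The tangential block is $\frac\pi4\sigma^4I+O(\sigma^6)$. The mixed block is $O(\sigma^6)$, because its leading integrand is odd, so it changes the eigenvalues by $O(\sigma^8)$. If $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $A(\sigma)$, then
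$$\sum_{i\ge1}\lambda_i=\frac\pi2\sigma^4+\frac{\pi}{48}\big(2\|h\|^2-\|H\|^2\big)\sigma^6+O(\sigma^7),$$
$$\sum_{i\ge3}\lambda_i=\frac{\pi}{96}\big(2\|h\|^2+\|H\|^2\big)\sigma^6+O(\sigma^7).$$
Now $\Sigma_\alpha(x,\sigma)$ is a known multiple of $A(\sigma)/\operatorname{area}(X)$. Its spectra therefore determine the area, then $\|h\|^2$ and $\|H\|^2$, and hence the Gaussian curvature $(\|H\|^2-\|h\|^2)/2$ at $x$. Since $\varphi_*\alpha=\beta$, the Gauss–Bonnet theorem gives the claim. ∎

## 4. Local Types and Bordism

Fix $n$. A quantity is *bounded* if it has an upper bound depending only on $n$.

Let $S^\infty$ be the set of unit vectors $(x_1,x_2,\dots)$ whose support, $\operatorname{supp}x=\{i:x_i\ne0\}$, is finite. Two vectors are *adjacent* if their supports meet. For $A\subset X\subset S^\infty$, let $\operatorname{St}^r(A)$ be the set of points reached from $A$ by a chain of at most $r$ adjacencies in $X$.

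**Definition 3.** Let $X\subset S^\infty$ use finitely many coordinates. The *type* of $x\in X$ is the pair $(x,\operatorname{St}^3(x))$, taken up to permutations of the coordinates. The *census* $\nu(X)$ is the integer-valued function that counts the points of $X$ of each type.

The counts are finite, since points of one type are rearrangements of one vector.

**Definition 4.** A *model* of an $n$-manifold $M$ is an injective immersion $F=(f_i)\colon M\to S^\infty$ that uses finitely many coordinates, and whose non-zero coordinates are pairwise distinct at almost every point. Its *size* is the number of coordinates used.

We transfer adjacency to $M$ through $F$, and write $\operatorname{St}^r_F$ and $\nu(F)$. A model $G$ *refines* $F$ if points adjacent for $G$ are adjacent for $F$.

**Theorem 2 (Equal Censuses).** *Non-empty closed $n$-manifolds with the same Euler characteristic have models of bounded size with the same census.*

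We first prove this modulo changes that take place in open subsets of $\mathbb R^n$. We then cancel those changes inside a ball.

### 4.1. Models and Moves

**Lemma 2 (Blending).** *Let $\rho_a\ge0$ be finitely many smooth functions on $M$ with no common zero. Let $F_a$ be a model of an open set containing the closed support of $\rho_a$, and place the $F_a$ in disjoint blocks of coordinates. For almost all positive constants $c_a$,*
$$F=\operatorname{unit}\Big(\bigoplus_a c_a\rho_aF_a\Big)$$
*is a model of $M$. Points $x,y$ are adjacent for $F$ exactly when, for some $a$, we have $\rho_a(x)\rho_a(y)>0$ and they are adjacent for $F_a$.*

*Proof.* Where $\rho_a>0$, normalizing block $a$ recovers $F_a$. So $F$ is an injective immersion. At a given point, non-zero coordinates from different blocks coincide only for a null set of constants, and Fubini's theorem applies. The last assertion is immediate. ∎

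When comparing finitely many blends, we give corresponding ingredients the same constants and the same blocks. Two special cases will be used repeatedly.

* Blending copies of $G$ with weights $f_i^2$ gives a *common refinement* of $F=(f_i)$ and $G$. Its size is at most the product of their sizes.
* Let $p\colon M\to[0,1]^k$ be smooth and $\varepsilon>0$. Blending copies of $F$ along the pullback of a sufficiently fine partition of unity on the cube gives a refinement in which adjacent points satisfy $\|p(x)-p(y)\|_\infty<\varepsilon$. The size grows by a factor depending only on $k$ and $\varepsilon$. We call this *subdividing along $p$*.

**Lemma 3 (Locality).** *If $X=A\cup B$ and no chain of at most six steps joins $A\setminus B$ to $B\setminus A$, then*
$$\nu(X)=\nu(A)+\nu(B)-\nu(A\cap B).\tag{1}$$
*If two models $F,F'$ of $M$ agree outside $\Gamma$, and $\Omega\supset\operatorname{St}^6_F(\Gamma)\cup\operatorname{St}^6_{F'}(\Gamma)$, then*
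$$\nu(F)-\nu(F')=\nu(F|_\Omega)-\nu(F'|_\Omega).\tag{2}$$

*Proof.* For each $x\in X$, the set $\operatorname{St}^3(x)$ lies in $A$ or in $B$, say in $A$. Then $x$ has the same type in $X$ and in $A$. If also $x\in B$, it has the same type in $B$ and in $A\cap B$. So $x$ contributes equally to both sides of (1). For (2), apply (1) to both models with $A=\Omega$ and $B=M\setminus\Gamma$, and subtract. ∎

**Definition 5.** A *move* is a pair $(f,f')$ of models of an open set $O\subset\mathbb R^n$ that agree outside a compact set $\Gamma\subset O$, such that $\operatorname{St}^6_f(\Gamma)\cup\operatorname{St}^6_{f'}(\Gamma)$ has compact closure in $O$. Its *value* is $\nu(f)-\nu(f')$. We write $\mu\equiv\mu'$ if $\mu-\mu'$ is the value of a move whose models have bounded size.

Two moves can be placed on disjoint domains and in disjoint coordinates. Their values and sizes then add. Exchanging $f$ and $f'$ changes the sign of the value. We may therefore add, subtract and chain a bounded number of congruences. Every argument below uses only a bounded number.

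A model of a closed $n$-manifold is *fine* if each open set $\operatorname{St}^8(x)$ is diffeomorphic to an open subset of $\mathbb R^n$. Refinements of fine models are fine.

**Lemma 4.** *Every closed $n$-manifold $M$ has a fine model of bounded size. Any two such models $F,G$ satisfy $\nu(F)\equiv\nu(G)$.*

*Proof.* Embed $M$ in $\mathbb R^{2n+1}$, append the coordinate 1, rescale the coordinates generically, and normalize. This gives a model of size at most $2n+2$.

Take a triangulation with small simplices. Let $V_j$ be the union of the open stars, in the barycentric subdivision, of the barycenters of the $j$-simplices. The sets $V_0,\dots,V_n$ cover $M$. Each is a finite disjoint union of open subsets of charts, so it embeds in $\mathbb R^n$. Subdivide the model along a subordinate partition of unity $p=(p_0,\dots,p_n)$, with $\varepsilon=1/(8n+8)$. Each $x$ has some $p_j(x)\ge1/(n+1)$, and then $\operatorname{St}^8(x)\subset V_j$. The resulting model is fine.

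For the second claim, passing through a common refinement lets us assume that $G$ refines $F=(f_1,\dots,f_s)$. Choose a partition of unity $(\rho_i)$ with closed supports $\Gamma_i\subset\{f_i\ne0\}$, and put $\theta_i=\rho_1+\dots+\rho_i$. Let $H_i$ be the blend of $F$ and $G$ with weights $1-\theta_i$ and $\theta_i$. Up to relabeling, $H_0=F$ and $H_s=G$. Every $H_i$ refines $F$, and $H_i=H_{i-1}$ outside $\Gamma_i$.

Choose $x$ with $f_i(x)\ne0$. For both $H_i$ and $H_{i-1}$, the set $\operatorname{St}^6(\Gamma_i)$ lies in $\operatorname{St}^7_F(x)$. The closure of the latter lies in $O=\operatorname{St}^8_F(x)$, since every point is adjacent to all nearby points. Thus the restrictions of $H_i$ and $H_{i-1}$ to $O$ form a move. By (2), its value is $\nu(H_i)-\nu(H_{i-1})$. Sum over $i$. ∎

Write $[M]$ for the census of a fine model of $M$ of bounded size, with $[\emptyset]=0$. It is well defined up to $\equiv$.

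### 4.2. Cutting and Pasting

**Lemma 5.** *Let $A_1,A_2,B_1,B_2$ be compact $n$-manifolds whose boundaries are identified with one manifold $S$. Put $M_{ij}=A_i\cup_SB_j$. Then*
$$[M_{11}]-[M_{21}]\equiv[M_{12}]-[M_{22}].$$
*In particular, $[M\sqcup M']\equiv[M]+[M']$.*

*Proof.* Insert a collar $S\times[0,5]$ with coordinate $t$, and extend $t$ by 0 on $A_i$ and by 5 on $B_j$. Choose fine models $F_{ij}$ of bounded size. Take common refinements

* $G_i$ of $F_{i1}$ and $F_{i2}$ on $\{t<2\}$;
* $G'_j$ of $F_{1j}$ and $F_{2j}$ on $\{t>3\}$;
* $C$ of all four on $S\times(0,5)$, subdivided so that $t$ changes by less than $1/6$ between adjacent points.

Blend $G_i,C,G'_j$ with weights that depend only on $t$, are constant near 0 and 5, and are supported in $[0,2)$, $(0,5)$ and $(3,5]$. The result refines $F_{ij}$, so it is fine. No chain of six steps joins $\{t\le2\}$ to $\{t\ge3\}$.

Apply (1) with $A=\{t<3\}$ and $B=\{t>2\}$. The three terms depend only on $i$, only on $j$, and on neither. This proves the congruence. Additivity is the case $S=A_2=B_2=\emptyset$. ∎

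**Lemma 6.** *If $M$ and $M'$ are bordant as unoriented manifolds and $\chi(M)=\chi(M')$, then $[M]\equiv[M']$.*

*Proof.* Let $kP$ denote $k$ disjoint copies of $P$. For $k\ge0$, put $s(k)=[kS^n]$ and $s(-k)=-s(k)$. Lemma 5 gives $s(k+l)\equiv s(k)+s(l)$ for all integers $k,l$. Put $P_i=S^i\times S^{n-i}$, with $P_{-1}=P_{n+1}=\emptyset$.

Attaching $k$ handles of index $i$ changes a closed $n$-manifold $N$ into a manifold $N^+$, by replacing
$$A=k(S^{i-1}\times D^{n+1-i})\qquad\text{with}\qquad A'=k(D^i\times S^{n-i}).$$
The doubles of $A$ and $A'$ are $kP_{i-1}$ and $kP_i$, while $A\cup A'=kS^n$. By Lemma 5,
$$[N^+]-[N]\equiv s(k)-[kP_{i-1}]\equiv[kP_i]-s(k).$$
The second congruence holds for every $k$ and $i$. Induction from $P_{-1}=\emptyset$ shows that both of its sides are congruent to $(-1)^is(k)$.

Order the handles of a bordism $W$ from $M$ to $M'$ by index, and attach all handles of one index at once. This takes $n+2$ steps, however many handles there are. We obtain
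$$[M']-[M]\equiv s\big(\chi(W)-\chi(M)\big).\tag{3}$$
If $n$ is even, then $2\chi(W)=\chi(\partial W)=2\chi(M)$, and the right side vanishes. If $n$ is odd, apply (3) to $k\,\mathbb{RP}^{n+1}$, viewed as a bordism between empty manifolds. This gives $s(k)\equiv0$ for every $k$. ∎

### 4.3. Twisted Products

It remains to remove the bordism hypothesis. Let $\tilde B\to B$ be a double cover of closed manifolds. Let $T$ be a smooth involution of a closed manifold $Q$ whose fixed set has measure zero. We call
$$E=(\tilde B\times Q)/\mathbb Z_2,\qquad E'=B\times Q$$
a *twisted pair*. Both are double covered by $\tilde B\times Q$, so $\chi(E)=\chi(E')$.

**Lemma 7.** *The members of a twisted pair have fine models with the same census.*

*Proof.* Choose Riemannian metrics on $B$ and $Q$ for which $T$ is an isometry. Also write $T$ for $\mathrm{id}\times T$. The *mesh* of a model is the largest diameter of the sets $\{f_i\ne0\}$. Blending produces models of arbitrarily small mesh, and models of sufficiently small mesh are fine.

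Let $L_0$ be a model of $B\times Q$ of small mesh. For a vector $\xi$, put
$$L_1=e^{\langle\xi,L_0\rangle}L_0,\qquad L=\operatorname{unit}\big(L_1\oplus(L_1\circ T)\big).$$
If $Tx\ne x$, then $L_0(Tx)\ne L_0(x)$, so non-zero coordinates from the two blocks coincide at $x$ only for a null set of $\xi$. Hence $L$ is a model for almost every $\xi$. It satisfies $L\circ T=gL$, where $g$ exchanges the blocks.

Take a partition of unity $(\rho_a)$ on $B$ subordinate to balls $D_a$ of small radius $\varepsilon$. A section of $\tilde B$ over $D_a$ gives a trivialization $\tau_a\colon E|_{D_a}\to D_a\times Q$. With weights $\rho_a$, blend the models $L\circ\tau_a$ to obtain a model $H$ of $E$, and blend copies of $L$ to obtain a model $H'$ of $E'$. Both have small mesh, so they are fine.

Fix $b\in B$, and use a section to obtain a trivialization $\tau$ over the ball of radius $10\varepsilon$ about $b$. Chains of three steps from the fiber over $b$ stay over the ball of radius $6\varepsilon$. On each $D_a$ meeting this ball, $\tau_a$ equals $\tau$ or $T\tau$. So over this ball, $H$ and $H'\circ\tau$ differ by applying $g$ to some of the blocks. Thus $\tau$ is a type-preserving bijection between the two fibers over $b$. As $b$ is arbitrary, $\nu(H)=\nu(H')$. ∎

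**Lemma 8.** *If $\chi(M)=\chi(M')$, then $[M]\equiv[M']$.*

*Proof.* By Thom's theorem [16], the unoriented bordism ring $\mathfrak N_*$ is a polynomial algebra over $\mathbb Z_2$, with one generator in each degree $m$ not of the form $2^r-1$. An $m$-manifold can serve as that generator if its power-sum Stiefel–Whitney number $s_m$ is non-zero. In degree two we take $\mathbb{RP}^2$. Dold [17] showed that the odd generators can be taken of the form $(S^k\times\mathbb{CP}^l)/\mathbb Z_2$ with $k,l\ge1$, where $\mathbb Z_2$ acts by the antipodal map and complex conjugation.

For even $m\ge4$, take $(S^{m-2}\times\mathbb{RP}^2)/\mathbb Z_2$ with $T[x:y:z]=[-x:y:z]$. This is the projectivization of the sum of the tautological line bundle and a trivial plane bundle over $\mathbb{RP}^{m-2}$. Its mod 2 cohomology is $\mathbb Z_2[a,c]/(a^{m-1},(c+a)c^2)$, and its total Stiefel–Whitney class is $(1+a)^{m-1}(1+c+a)(1+c)^2$. With $e=c+a$ we have $e^3=a^2e$. Hence
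$$s_m=e^m=a^{m-2}e^2=a^{m-2}c^2\ne0 .$$

Let $\mathcal J\subset\mathfrak N_*$ be spanned by the classes of $E\sqcup E'$ over all twisted pairs. It is an ideal, since $Q$ can be multiplied by any closed manifold. Modulo $\mathcal J$, each generator of degree greater than two is a product of classes of lower degree. So $\mathfrak N_*/\mathcal J$ is generated by $\mathbb{RP}^2$. The Euler characteristic mod 2 vanishes on $\mathcal J$ and equals 1 on powers of $\mathbb{RP}^2$. Therefore every class in $\mathfrak N_n$ with even Euler characteristic lies in $\mathcal J$.

It follows that $M\sqcup\bigsqcup_jE_j$ is bordant to $M'\sqcup\bigsqcup_jE'_j$ for some twisted pairs $(E_j,E_j')$. Since $\mathfrak N_n$ is finite, the pairs can be drawn, without repetition, from a finite list depending only on $n$. Their models from Lemma 7 thus have bounded size, and $[E_j]\equiv[E'_j]$. Lemmas 5 and 6 now give $[M]\equiv[M']$. ∎

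*Proof of Theorem 2.* Let $B_r\subset\mathbb R^n$ be the open ball of radius $r$. Identify $B_5$ with open subsets of both $M$ and $M'$, and take fine models $F$ of $M$ and $G$ of $M'$ of bounded size. Let $C$ be a common refinement of their restrictions to $B_5$, subdivided so that the distance to the origin changes by less than $1/6$ between adjacent points.

Blend each of $F$ and $G$ with $C$, using the same weights. Choose the weight of $C$ compactly supported in $B_5$, and the other weight equal to zero on $B_3$. The resulting models $F_1,G_1$ are fine and agree on $B_3$. By Lemmas 4 and 8, there is a move $(f,f')$ of bounded size with
$$\nu(F_1)-\nu(G_1)=\nu(f)-\nu(f').\tag{4}$$

Place its domain $O$ inside $B_1$ by a diffeomorphism. Put $\Omega=\operatorname{St}^6_f(\Gamma)\cup\operatorname{St}^6_{f'}(\Gamma)$, and choose $\rho\in C_c^\infty(O)$ with $0\le\rho\le1$ and $\rho=1$ on $\Omega$. With weights $1-\rho$ and $\rho$, form the blends
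$$F_2\text{ of }(F_1,f'),\qquad G_2\text{ of }(G_1,f'),\qquad G_3\text{ of }(G_1,f).$$

For $F_1,F_2,G_1,G_2$, chains of six steps from $B_1$ stay in $B_2$. On $B_2$ we have $F_1=G_1$ and $F_2=G_2$. So (2) gives
$$\nu(F_2)-\nu(F_1)=\nu(G_2)-\nu(G_1).\tag{5}$$

The block of $G_1$ vanishes on $\Omega$ in both $G_2$ and $G_3$. By induction on its length, a chain of at most six steps from $\Gamma$ for $G_3$ is therefore a chain for $f$ within $\Omega$. The same holds for $G_2$ and $f'$. So (2) gives
$$\nu(G_3)-\nu(G_2)=\nu(f|_\Omega)-\nu(f'|_\Omega)=\nu(f)-\nu(f').\tag{6}$$
Equations (4)–(6) yield $\nu(F_2)=\nu(G_3)$. ∎

## 5. Decorrelation

Equal censuses are not enough to apply Lemma 1. The off-diagonal second moments record how the coordinate patches overlap, so the spectrum of the global covariance may detect their arrangement. We remove these moments by changes inside small balls. Integrals in this section are with respect to unnormalized Riemannian volume.

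### 5.1. Prescribing Mixed Moments

**Lemma 9.** *Let $D$ be a smoothly embedded closed $n$-ball in the unit sphere of $\mathbb R^m$, and let $C$ be a symmetric $m\times m$ matrix. There is a smooth embedding $\Phi$ of $D$ in the unit sphere of $\mathbb R^m\oplus\mathbb R^{n+3}$ such that:*

*(i) $\Phi$ agrees with the inclusion to infinite order along $\partial D$;*

*(ii) its component in $\mathbb R^{n+3}$ is non-zero on the interior of $D$;*

*(iii) the matrix $\int_{\Phi(D)}y\otimes y-\int_Dy\otimes y-(C\oplus0)$ is diagonal.*

*Proof.* Parametrize $D$ by a map $F$ on the closure of the open unit ball $B\subset\mathbb R^n$. Let $\psi(u)=\exp(-1/(1-\|u\|^2))$. For $u\in B$ and $w\in\mathbb R^m\oplus\mathbb R^2$, define
$$\Psi(u,w)=\operatorname{unit}\big(F(u)+w,\ \psi(u)u,\ \psi(u)(1-\|u\|^2)\big).$$
The map $u\mapsto u/(1-\|u\|^2)$ is a diffeomorphism $B\to\mathbb R^n$. Hence $\Psi$ is a diffeomorphism onto the open hemisphere where the last coordinate is positive. For every $w\in C_c^\infty(B,\mathbb R^{m+2})$, the map $\Phi_w(u)=\Psi(u,w(u))$ extends to an embedding of the closed ball satisfying (i) and (ii). We obtain (iii) by concentrating suitable amounts of volume near finitely many points.

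Let $o(y)$ be the off-diagonal part of $y\otimes y$. In the space of symmetric matrices with zero diagonal, the convex hull of the matrices $o((e_i\pm e_j)/\sqrt2)$, $i<j$, has 0 in its interior. This property survives small perturbations, and $o(-y)=o(y)$. So it also holds for some matrices $o_k=o(v_k)$, $1\le k\le N$, where $v_k=\Psi(u_k,w_k)$ and the $u_k$ are distinct.

Choose a compactly supported $w^0$ with $w^0(u_k)=w_k$. Choose numbers $c_k\ge1$ and linear functionals $\ell_k$ such that
$$\sum_kc_ko_k=0,\qquad\sum_k\ell_k(E)\,o_k=E$$
for every symmetric matrix $E$ with zero diagonal.

For small $\delta>0$, the balls $\Delta_k$ of radius $\delta$ about the $u_k$ are disjoint and relatively compact in $B$. Take $\eta_k\in C_c^\infty(\Delta_k)$ with $0\le\eta_k\le\delta$ and $\eta_k=\delta$ near $u_k$. For $\lambda\in[0,\infty)^N$, put
$$w^\lambda(u)=w^0(u)+\sum_k\eta_k(u)\,\big(0,\ \cos(\lambda_ku^1)-1,\ \sin(\lambda_ku^1)\big),$$
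where $u^1$ is the first coordinate of $u$.

The volume $V_k$ of $\Phi_{w^\lambda}(\Delta_k)$ is a continuous function of $\lambda_k$ alone. It tends to infinity with $\lambda_k$. Indeed, the graph of $w^\lambda$ over $\Delta_k$ stays in a fixed compact set, on which $\Psi$ is bi-Lipschitz, and the volume of this graph is at least $\int_{\Delta_k}\|\partial_1w^\lambda\|$.

Write the off-diagonal part of the matrix in (iii) as
$$E(\lambda)+\sum_kV_k(\lambda_k)\,o_k .$$
Then $E$ is continuous. As $\delta\to0$, the set $\Phi_{w^\lambda}(\Delta_k)$ shrinks to $v_k$ uniformly in $\lambda$. Consequently,
$$\|E(\lambda)\|\le R_0+\omega(\delta)\sum_kV_k(\lambda_k),$$
where $R_0=\operatorname{vol}\Phi_{w^0}(B)+\operatorname{vol}D+\|C\|$ and $\omega(\delta)\to0$.

Choose $R\ge1$ such that $|\ell_k(E)|\le R$ for all $k$ whenever $\|E\|\le R_0+1$. Put $t_k=(R+1)c_k$ and $V=R+\max_kt_k$. These numbers do not depend on $\delta$. Now fix $\delta$ so small that $NV\omega(\delta)\le1$ and all $V_k(0)\le1$. Let $\Lambda_k$ be the first value at which $V_k=V$.

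On the box $\prod_k[0,\Lambda_k]$ we have $\|E(\lambda)\|\le R_0+1$. So the continuous function
$$g_k(\lambda)=V_k(\lambda_k)+\ell_k(E(\lambda))-t_k$$
is at most zero on the face $\lambda_k=0$, and at least zero on the face $\lambda_k=\Lambda_k$. The Poincaré–Miranda theorem [18] states that such functions have a common zero. At that zero,
$$E(\lambda)+\sum_kV_ko_k=\sum_k\big(\ell_k(E(\lambda))+V_k\big)o_k=\sum_kt_ko_k=0.\qquad∎$$

### 5.2. Construction of the Twins

*Proof of Theorem 1.* Suppose first that $X$ and $Y$ are twins. Condition (a), together with (b) for $q=1$ and a small ball, shows that their volumes are equal. For even $n$, (a) also shows that $\varphi$ preserves the Chern–Gauss–Bonnet integrand, so $\chi(X)=\chi(Y)$. For odd $n$ both numbers vanish.

Conversely, let $X,Y$ be the images of the models from Theorem 2, placed in disjoint sets of coordinates. Then $Z=X\cup Y$ is a closed submanifold of $\mathbb R^s$, with $s$ bounded. Let $\mathfrak S_s$ be the group of coordinate permutations.

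*Step 1: the matching.* For each type, list its points in $X$ and in $Y$ lexicographically, and match them in order. This defines a bijection $\varphi_0\colon X\to Y$. Since $\operatorname{St}^3(x)$ depends only on $\operatorname{supp}x$, the set
$$\{x\in Z:\ gx\in Z,\ \ g\operatorname{St}^3(x)=\operatorname{St}^3(gx)\}$$
is Borel for each $g\in\mathfrak S_s$. These finitely many sets describe all coincidences of type, so $\varphi_0$ is Borel.

*Step 2: marked points.* Call $p\in Z$ *regular* if the support is constant near $p$ and the non-zero coordinates of $p$ are distinct. By Definition 4, the other points form a closed nowhere dense set $Z_0$. Each set $Z\cap gZ_0$ is also nowhere dense in $Z$, because an open subset of $Z$ contained in the $n$-manifold $gZ$ is open in $gZ$.

For each pair $i\ne j$ such that $y_iy_j$ does not vanish identically on $Z$, choose a point with $y_iy_j\ne0$ outside all the sets $gZ_0$. Let $P$ consist of all points of $Z$ in the $\mathfrak S_s$-orbits of the chosen points. Every point of $P$ is regular, and $|P|\le s^2\,s!$.

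For $p\in P$, define a matrix indexed by $\operatorname{supp}p$, with zero diagonal, by
$$C^p_{ij}=-\frac{\int_Zy_iy_j}{\#\{p'\in P:\ p'_ip'_j\ne0\}}\qquad(i\ne j).$$
Both numerator and denominator can be computed within $\operatorname{St}^1(p)$. Call $p,p'\in P$ *equivalent* if some $g\in\mathfrak S_s$ takes $(p,\operatorname{St}^1(p))$ to $(p',\operatorname{St}^1(p'))$. Such a $g$ preserves membership in $P$ on these stars, so it takes $C^p$ to $C^{p'}$. Its restriction to $\operatorname{supp}p$ is unique, because $p$ is regular.

*Step 3: the deformation.* For one point $p$ in each equivalence class, choose a small closed ball $D_p\subset Z$ about $p$ on which the support is constant. Apply Lemma 9 to $D_p$ and $C^p$. Transport the ball and its new embedding to the other points of the class by the unique bijections of supports. Give each marked point its own ordered list of $n+3$ new coordinates. We take the balls small enough to be disjoint.

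Extended by the identity, these maps define a smooth embedding $\Phi$ of $Z$, by parts (i) and (ii) of Lemma 9. Its image lies in the unit sphere of a Euclidean space of dimension at most $s+(n+3)s^2s!$. This is bounded, and gives $d(n)$. The manifolds $\tilde X=\Phi(X)$ and $\tilde Y=\Phi(Y)$ use disjoint sets of coordinates $I$ and $I'$. By part (iii) and the choice of $C^p$, each has a diagonal second moment.

Suppose that $g$ takes $(x,\operatorname{St}^3(x))$ to $(x',\operatorname{St}^3(x'))$, where $x'=\varphi_0(x)$. A ball $D_p$ that meets $\operatorname{St}^2(x)$ is contained in it, and then $\operatorname{St}^1(p)\subset\operatorname{St}^3(x)$. So $g$ is an equivalence from $p$ to $gp$. By uniqueness, it takes $D_p$ and its new embedding to those of $gp$. Thus $g$ extends over the new coordinates to a permutation $\hat g$ with
$$\Phi\circ g=\hat g\circ\Phi\quad\text{on }\operatorname{St}^2(x).$$
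Points with adjacent images under $\Phi$ are adjacent in $Z$. Writing $z=\Phi(x)$ and $z'=\Phi(x')$, and taking stars in $\Phi(Z)$ from now on, we conclude that
$$\hat gz=z',\qquad\hat g\operatorname{St}^2(z)=\operatorname{St}^2(z').\tag{7}$$
The bijection $\varphi=\Phi\varphi_0\Phi^{-1}\colon\tilde X\to\tilde Y$ is a coordinate permutation on each of finitely many Borel pieces. It therefore preserves Riemannian volume.

*Step 4: the distant coordinates.* Give each $i\in I\cup I'$ the label
$$(a_i,b_i)=\Big(\int_{\Phi(Z)}y_i,\ \int_{\Phi(Z)}y_i^2\Big),$$
and note that $b_i>0$. Let $J\subset I$ be the set of coordinates used by $\operatorname{St}^1(z)$. For $i\in J$, the sets $\{y_i\ne0\}$ and $\{y_{\hat g(i)}\ne0\}$ lie in $\operatorname{St}^2(z)$ and $\operatorname{St}^2(z')$, respectively. By (7), $\hat g$ preserves labels on $J$.

For a fixed label $(a,b)$, it follows that the function
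$$z\longmapsto\frac1b\sum_{i:\ (a_i,b_i)=(a,b)}z_i^2$$
is invariant under $\varphi$. Its integrals over $\tilde X$ and $\tilde Y$ count the occurrences of that label in $I$ and $I'$. These counts are therefore equal. Hence $\hat g|_J$ extends to a label-preserving bijection $I\to I'$, and then to a permutation $U$ of all coordinates.

The second moments are diagonal, so $U\tilde X$ and $\tilde Y$ have the same first and second moments. Also $Uz=z'$ and $U\operatorname{St}^1(z)=\operatorname{St}^1(z')$. Every other point of $U\tilde X$ or $\tilde Y$ has support disjoint from that of $z'$, and so is orthogonal to $z'$. By Lemma 1, $\tilde X$ and $\tilde Y$ are covariance twins. ∎

## 6. Concluding Remarks

We have determined which topological invariants of closed submanifolds can be read from multiscale covariance spectra in all odd dimensions and in dimension two. In even dimensions $n\ge4$, only the Euler characteristic could survive. Twins must share it, but we have not settled whether isospectral submanifolds must.

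The obstruction is exact. A procedure that is given the true spectra at independent uniform sample points receives identically distributed input from two twins, whatever the sample size. The recovery theorem of [1] avoids this by using the field as a function of position in $\mathbb R^d$. The clustering method of [1] also uses more than spectra, since it compares tensors at different points in a common frame.

The embeddings constructed here are special, and the result says nothing about generic ones. Our bound on $d(n)$ is independent of the topology but very large. Example 1 suggests that much smaller ambient dimensions may suffice, and the least possible value of $d(n)$ remains open.
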